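# Optimality and Sensitivity for Semilinear Control Problems without the Strict Bang-Bang Property

Claude

*Autonomous unpublished manuscript*

We consider semilinear control problems with box constraints, fixed final time and free terminal state, and a bang-bang extremal whose switching functions have finitely many zeros. The zeros may have any multiplicity and may lie at the ends of the time interval. A semidefiniteness assumption is needed where a degenerate switch coincides with a zero of another component; it always holds for scalar controls and for linear systems (Section 2). In Section 3, the usual quadratic form in the switching times is replaced by a function of finitely many impulses and dipoles. Its positivity on a polyhedral cone is equivalent to quadratic growth of the cost in a weak norm (Theorem 1). The same condition is necessary and sufficient for the minimizers in a small fixed neighborhood to move by $O(|h|)$ in this norm under all smooth perturbations with a parameter $h$. The adjoint and the terminal state then move by $O(|h|)$, and the control by $O(|h|^{1/2})$ in $L_1$, which is sharp. Directional sensitivity differentials exist whenever an auxiliary finite-dimensional program has a unique solution. They are obtained from a multipoint boundary value problem in which both the state and the adjoint may jump (Theorem 2).

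**Keywords:** bang-bang control, degenerate switching points, optimality conditions, stability in optimal control, sensitivity differentials

## 1. Introduction

Second-order analysis of bang-bang controls usually relies on the *strict bang-bang property*, which requires all zeros of the switching functions to be simple. Optimality can then be tested on a finite-dimensional problem in the switching times (Agrachev *et al.*, 2002; Osmolovskii and Maurer, 2012), and under second-order conditions these times depend smoothly on parameters (Felgenhauer, 2003; Kim and Maurer, 2003). For semilinear systems, Felgenhauer (2004, Thm. 2 and Lem. 6) calculated the derivatives of the initial adjoint value $z(h)$ and of the switching times. She assumed that all zeros are simple and interior, and that the Jacobian of the shooting equation is regular.

Later work treats simultaneous switches in control-affine systems (Felgenhauer *et al.*, 2009; Felgenhauer, 2010; Poggiolini, 2017), distributed controls (Christof and Wachsmuth, 2018; 2020) and piecewise regular extremals (Agrachev and Motta, 2026). Non-degeneracy of the switches is retained there. For zeros of multiplicity up to $\varkappa$, metric regularity methods give Hölder estimates with the exponent $1/\varkappa$ under convexity or growth conditions (Quincampoix and Veliov, 2013; Preininger *et al.*, 2019; Domínguez Corella and Veliov, 2022). These estimates admit rougher perturbations than ours, but they do not yield differentials. For linear systems with one parameter, solutions near irregular points were studied by Kostyukova (2003) and by Kostina and Kostyukova (2006).

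The present paper removes the strict bang-bang property from the sensitivity result of Felgenhauer (2004). Under Assumptions 1 and 2 below, the regularity of the Jacobian is replaced by a finite-dimensional condition which is necessary and sufficient for a Lipschitz estimate, in a weak norm, at the reference parameter. The resulting exponents do not depend on the multiplicities, which may even be infinite. The new effect is that a degenerate switch can split into several. To first order, this acts as the derivative of a Dirac measure, i.e., as a dipole. We calculate its cost in closed form for scalar controls and for linear systems. The results concern local minimizers. In contrast to the strict case, extremals need not be locally unique (Example 2).

Several tools are borrowed. Integration of the control variation goes back to Goh (1966). For singular arcs the integral is measured in $L_2$ (Aronna *et al.*, 2012), whereas we use $L_1$. A norm of this type, together with derivatives of Dirac measures, appears in the second-order theory of Wachsmuth and Walter (2024) for optimization over measures. The argument by lower limits and recovery sequences is that of second-order epi-differentiability, cf. (Christof and Wachsmuth, 2020).

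Section 2 states the assumptions and expands the cost. Section 3 derives the auxiliary problem and the optimality criterion. Section 4 contains the sensitivity theorem, its relation to the strict case, and two examples.

## 2. Problem and Regularity Conditions

For $h\in\mathbb R^l$ near $0$, we study the problem

$$\min J(u,h)=\psi(x(T),h)\tag{1}$$

subject to

$$\dot x=f(t,x,h)+B(t,h)u,\quad x(0)=a(h),\tag{2}$$

$$|u_j(t)|\le1,\quad j=1,\dots,m,\tag{3}$$

with $x(t)\in\mathbb R^n$, measurable controls and smooth data. An omitted argument $h$ means $h=0$. We write $|\cdot|$ for the sum norm of vectors and $c$ for generic constants. At a given time $\tau$ we put $g^\pm=g(\tau\pm0)$ and $[g]^\tau=g^+-g^-$.

Let $H=p^T(f+Bu)$, and let $(x^0,u^0,p)$ be an extremal for $h=0$:

$$\dot p=-A^Tp,\quad p(T)=\nabla_x\psi,\quad \sigma=B^Tp,\quad u^0_j=-\operatorname{sign}\sigma_j,$$

where $A=\nabla_xf$. Along the extremal, set

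$$K=\nabla_x^2\psi,\quad C=\nabla_x^2H,\quad G=AB-\dot B,\quad R=B^TCB,$$

$$\Theta(t,y)=\nabla_x^3H\,(By,By,By).$$

**Assumption 1.** (finitely many zeros) Each set $\Sigma_j=\{t\in[0,T]:\sigma_j(t)=0\}$ is finite.

Then $x^0$, $p$, $\sigma$ and $R$ are continuous and piecewise smooth, and $\dot\sigma=-G^Tp$ is continuous. For $\tau\in\Sigma=\bigcup_j\Sigma_j$, let

$$Z(\tau)=\{j:\sigma_j(\tau)=0\},\qquad I(\tau)=\{j:\ u^0_j\text{ switches at }\tau,\ \dot\sigma_j(\tau)=0\}.$$

The *degenerate switching points* form the set $\Sigma^*=\{\tau:I(\tau)\neq\emptyset\}\subset(0,T)$. Let $R_\tau$ be the matrix $R(\tau)$ with all rows and columns outside $Z(\tau)$ replaced by zeros.

**Assumption 2.** (coinciding zeros) $R_\tau\succeq0$ for every $\tau\in\Sigma^*$.

Both assumptions are in force throughout. The second is void in the strict bang-bang case. It holds if $C\succeq0$, hence for linear systems.

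It also holds at every $\tau\in\Sigma^*$ where $Z(\tau)$ is a singleton, and thus whenever $m=1$. Indeed, differentiation of $\dot\sigma=-G^Tp$ gives $[\ddot\sigma]^\tau=-R(\tau)[u^0]^\tau$. For $j\in I(\tau)$, put $s_j=u_j^0(\tau+0)$. The sign change of $\sigma_j$ implies $s_j\ddot\sigma_j^+\le0\le s_j\ddot\sigma_j^-$, so that

$$|\ddot\sigma_j^+|+|\ddot\sigma_j^-|=s_j\big(R_\tau[u^0]^\tau\big)_j.\tag{4}$$

If $Z(\tau)=\{j\}$, the right-hand side equals $2R_{jj}(\tau)$.

We call $v$ a *feasible variation* if $u^0+v$ satisfies (3), and we put

$$y(t)=\int_0^tv\,ds,\qquad N(v)=|y(T)|+\|y\|_1,$$

$$\Lambda(v)=\int_0^T\sigma^Tv\,dt=\sum_j\int_0^T|\sigma_j||v_j|\,dt.$$

Each $y_j$ vanishes at $0$, has the Lipschitz constant $2$, and is monotone between consecutive switches of $u^0_j$. These facts and integration by parts give

$$\|v\|_1\le c\|y\|_\infty\le cN(v)^{1/2},\qquad\Big|\int_0^Tg^Tv\,dt\Big|\le c\|g\|_{C^1}N(v).\tag{5}$$

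Let $\bar x(\cdot,h)$, $\bar p(\cdot,h)$ and $\bar\sigma(\cdot,h)$ be the state, adjoint and switching function belonging to the *fixed* control $u^0$ and the parameter $h$. The map $h\mapsto\bar\sigma(\cdot,h)$ is smooth with values in $C^1$. Its derivative at $0$ is denoted by $\bar\sigma_h$. Finally, let $\dot\xi=A\xi+Bv$, $\xi(0)=0$, and

$$J_2(v)=\Lambda(v)+\tfrac12\xi(T)^TK\xi(T)+\int_0^T\Big(\tfrac12\xi^TC\xi+\tfrac16\Theta(t,y)\Big)dt.$$

The cubic term must be kept because it can be of order $N(v)^2$.

**Lemma 1.** *For feasible variations $v$ with $\varepsilon=N(v)+|h|$ small,*

$$\Delta(v,h):=J(u^0+v,h)-J(u^0,h)=J_2(v)+\int_0^T(\bar\sigma_hh)^Tv\,dt+O(\varepsilon^{5/2}).\tag{6}$$

*Proof.* Let $\bar x+\delta x$ be the state for $(u^0+v,h)$. Gronwall's lemma, applied to $\delta x-B(\cdot,h)y$ and to $\xi-By$, gives

$$\delta x=By+O(\varepsilon),\qquad\xi=By+O(N(v))\tag{7}$$

uniformly in $t$. By (5), $\int|y|^i\,dt\le c\varepsilon^{(i+1)/2}$ for $i=1,\dots,4$. The same bounds hold for $\delta x$ and $\xi$, and both functions are $O(\varepsilon)$ at $T$. Since

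$$\tfrac{d}{dt}(\delta x-\xi)=A(\delta x-\xi)+O\big(|\delta x|^2+|h||\delta x|+|h||v|\big),$$

we also have

$$\|\delta x-\xi\|_\infty\le c\varepsilon^{3/2}.\tag{8}$$

Integration of $\frac d{dt}(\bar p^T\delta x)$ yields, with all data taken at $h$,

$$\begin{aligned}\Delta={}&\int_0^T\bar\sigma^Tv\,dt+\big(\psi(\bar x+\delta x)-\psi(\bar x)-\psi_x(\bar x)\delta x\big)\big|_{t=T}\\&+\int_0^T\bar p^T\big(f(t,\bar x+\delta x)-f(t,\bar x)-f_x(t,\bar x)\delta x\big)dt.\end{aligned}$$

In the first term, use (5) and $\bar\sigma=\sigma+\bar\sigma_hh+O(|h|^2)$ in $C^1$. Expand $\psi$ to second and $f$ to third order, and set $h=0$ in the coefficients. Then replace $\delta x$ by $\xi$ in the quadratic terms and by $By$ in the cubic term. By the above bounds, each step causes an error $O(\varepsilon^{5/2})$. ∎

## 3. Optimization of Impulses and Dipoles

Shifting a simple switch by $\varepsilon$ gives $N\sim\varepsilon$ and $\Lambda\sim\varepsilon^2$. Reversing the control on an interval of radius $\sqrt\varepsilon$ around a triple zero gives the same orders. The auxiliary problem must therefore contain variations of both kinds.

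Fix $\tau\in\Sigma^*$. A *bump* is a Lipschitz function $w:\mathbb R\to\mathbb R^m$ with compact support such that $w_j=0$ for $j\notin I(\tau)$ and

$$0\le-s_j\operatorname{sign}(r)\,\dot w_j(r)\le2\quad\text{a.e. for }j\in I(\tau).$$

Thus $s_jw_j$ is non-negative and does not increase away from $r=0$. Consequently,

$$|r||w(r)|\le\|w\|_1=\Big|\int w\,dr\Big|,\qquad\|w\|_\infty^2\le c\|w\|_1.\tag{9}$$

Define $E_\tau=E^1_\tau+E^2_\tau$ by

$$E^1_\tau(w)=\frac16\sum_j\int|\dddot\sigma_j^\pm||r|^3|\dot w_j|\,dr=\frac12\sum_j\int|\dddot\sigma_j^\pm|\,r^2|w_j|\,dr,$$

$$E^2_\tau(w)=\int\Big(\frac r2\,w^T\dot R^\pm w+\frac16\Theta(\tau,w)+w^TB^TCG\int_{-\infty}^rw\Big)dr.$$

All coefficients are taken at $\tau$, and $\pm$ is the sign of $r$. By (9), $|E^2_\tau(w)|\le c\|w\|_1^2$, and $E_\tau^2$ is Lipschitz in the $L_1$-norm on $L_1$-bounded sets of bumps.

On the polyhedral cone

$$\mathcal D_\tau=\{d\in\mathbb R^m:\ s_jd_j\ge0\ (j\in I(\tau)),\ \ d_j=0\ (j\notin I(\tau)),\ \ R_\tau d=0\}$$

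we define the *dipole cost*

$$\kappa_\tau(d)=\inf\Big\{E_\tau(w):\ w\text{ is a bump},\ R_\tau w\equiv0,\ \int w\,dr=d\Big\}.\tag{10}$$

The scaling $w\mapsto\lambda w(\cdot/\lambda)$ preserves bumps, multiplies $\int w$ by $\lambda^2$, and multiplies $E_\tau$ by $\lambda^4$. For $|d|\le1$, the function $(1-|r|)_+d$ is admissible in (10). Hence $\kappa_\tau$ is finite and positively homogeneous of degree two. Multiplying (4) by $|d_j|$ and summing over $j$, we also see that

$$d\in\mathcal D_\tau,\ d_j\ne0\quad\Longrightarrow\quad\ddot\sigma_j^\pm=0.\tag{11}$$

For $\tau\in\Sigma\setminus\Sigma^*$, set $\mathcal D_\tau=\{0\}$ and $\kappa_\tau=0$.

The *critical cone* $\mathcal K$ consists of all $\eta=(\mu_\tau,d_\tau)_{\tau\in\Sigma}$ with $\mu_\tau\in\mathbb R^m$ and $d_\tau\in\mathcal D_\tau$ such that

- $\mu_{\tau j}=0$ if $j\notin Z(\tau)$;
- $u_j^0\,\mu_{\tau j}\le0$ if $u_j^0$ is constant near $\tau$.

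For $g\in C^1$, put

$$\langle g,\eta\rangle=\sum_\tau\big(g(\tau)^T\mu_\tau-\dot g(\tau)^Td_\tau\big).$$

We write $v_k/\varepsilon_k\rightharpoonup\eta$ if $\varepsilon_k^{-1}\int g^Tv_k\,dt\to\langle g,\eta\rangle$ for all $g\in C^1$. Such a limit is unique. Let $\xi_\eta$ solve

$$\dot\xi_\eta=A\xi_\eta\ \text{ piecewise},\quad\xi_\eta(0-0)=0,\quad[\xi_\eta]^\tau=B\mu_\tau+Gd_\tau,$$

and set

$$Q(\eta)=\tfrac12\xi_\eta(T+0)^TK\xi_\eta(T+0)+\tfrac12\int_0^T\xi_\eta^TC\xi_\eta\,dt+\sum_\tau d_\tau^TB^TC\,\xi_\eta(\tau-0),$$

$$\Omega(\eta)=Q(\eta)+\frac14\sum_{\tau,j}|\dot\sigma_j(\tau)|\,\mu_{\tau j}^2+\sum_\tau\kappa_\tau(d_\tau).\tag{12}$$

In the strict case there are no dipoles. The substitution $\mu_{\tau j}=-[u_j^0]^\tau\delta\tau_j$ then turns $2\Omega$ into the Hessian form in (Felgenhauer, 2004, Eqn. (26)). The next lemma shows that $\Omega$ is also an explicit quadratic form for all scalar controls and all linear systems.

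**Lemma 2.** *Let $\tau\in\Sigma^*$.*

*(a) Suppose that $Z(\tau)=\{j\}$. If $R_{jj}(\tau)>0$, then $\mathcal D_\tau=\{0\}$. If $R_{jj}(\tau)=0$, put*

$$\alpha_\pm=|\dddot\sigma_j^\pm|,\quad\alpha=\sqrt{\alpha_+\alpha_-},\quad\vartheta=s_j\nabla_x^3H(B_j,B_j,B_j),\quad\gamma=2\vartheta-\frac{\alpha_++\alpha_-}2.$$

*Then $\kappa_\tau(d)=\big(\nu+\frac12B_j^TCG_j\big)d_j^2$, where*

$$\nu=\begin{cases}\alpha/6+\gamma/8,&3\gamma\le-2\alpha,\\[1mm] \Big(8\displaystyle\int_0^1\frac{d\lambda}{q(1,\max\{\lambda,\lambda_0\})}\Big)^{-1},&3\gamma>-2\alpha,\ \alpha>0,\\[2mm] 0,&\gamma>0=\alpha,\end{cases}$$

*with $q(r_1,r_2)=\alpha(r_1^2+r_2^2)+2\gamma r_1r_2$ and $\lambda_0=\max\{0,-3\gamma/(2\alpha)\}$.*

*(b) If $f(t,\cdot,0)$ is affine, then $\kappa_\tau(d)=\frac1{24}\sum_j|\dddot\sigma_j(\tau)|\,d_j^2$.*

*Proof.* (a) The first assertion is immediate, so let $R_{jj}(\tau)=0$. We drop the index $j$ and, changing the signs of $u_j$ and $B_j$ if necessary, assume $s=1$. By (4), $\ddot\sigma^\pm=0$, whence $\dddot\sigma^\pm=-\alpha_\pm$. The last term of $E^2_\tau$ equals $\frac12B^TCG\,d^2$.

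Put $\chi(t,x)=p(t)^T(\dot B-f_x(t,x)B)$. Along $x^0$ we have $\dot\sigma=\chi$, $\chi_x=-B^TC$ and $R=-\chi_xB$. The jumps at $\tau$ are

$$[\dot x]=2B,\quad[\ddot x]=2G+4\dot B,\quad[\ddot p]=-2CB,\quad[\chi_{tt}]=2B^TCG.$$

It follows that $[\dot R]=2\vartheta$ and

$$[\dddot\sigma]=4\chi_{tx}B+2\chi_{xx}(\dot x^++\dot x^-,B)+4\chi_x\dot B=-2(\dot R^++\dot R^-).$$

Therefore $\dot R^\pm=\frac14(\alpha_+-\alpha_-)\pm\vartheta$.

The remaining terms of $E_\tau(w)$ are the integral of $\frac12\alpha_\pm r^2+\dot R^\pm r\omega+\frac12\vartheta\omega^2$ over $\{0<\omega<w(r)\}$. The substitution $r=r_1-r_2$, $\omega=2\min\{r_1,r_2\}$ transforms it into

$$\iint_Y(\alpha_+r_1^2+2\gamma r_1r_2+\alpha_-r_2^2)\,dr_1dr_2,\tag{13}$$

where $Y\subset(0,\infty)^2$ has the area $|Y|=d/2$. The bump condition says that $|r|+w(r)$ has the Lipschitz constant $1$. Hence $Y$ ranges over the bounded open *lower sets* of this area, i.e., those which contain $(0,r_1]\times(0,r_2]$ whenever they contain $(r_1,r_2)$.

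Let $\alpha>0$. An area-preserving scaling of the axes turns the integrand in (13) into $q$. Suppose first that $3\gamma\ge-2\alpha$, so that $\lambda_0\le1$. Define a symmetric function $\tilde q$ by

$$\tilde q(r_1,r_2)=q(r_1,\max\{r_2,\lambda_0r_1\})\quad\text{for }r_2\le r_1$$

(this is the pooling device of isotonic regression). It is positive and non-decreasing in both variables. For $0\le\beta\le\lambda_0r_1$,

$$\int_0^\beta(q-\tilde q)\,dr_2=\frac\alpha3\,\beta\,(\beta-\lambda_0r_1)^2.$$

Thus $\iint_Yq\ge\iint_Y\tilde q$ for all lower sets, with equality for the sublevel sets of $\tilde q$. The latter are lower sets, and they minimize $\iint_Y\tilde q$ for a given area. The set $\{\tilde q<1\}$ has the area $S=\int_0^1d\lambda/\tilde q(1,\lambda)$. By homogeneity, the minimum is $|Y|^2/(2S)=d^2/(8S)$.

For $3\gamma=-2\alpha$, the minimizing sets are squares. Moreover, every lower set $Y=\{r_2<\varphi(r_1)\}$ satisfies

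$$\iint_Yr_1r_2=\frac12\int r_1\varphi^2\,dr_1\le\frac12\int\varphi(r_1)\Big(\int_0^{r_1}\varphi\Big)dr_1=\frac{|Y|^2}4,$$

with equality for squares. So squares remain optimal for $3\gamma<-2\alpha$, and they give $\nu=\alpha/6+\gamma/8$.

For fixed $\gamma$, the infimum of (13) is non-decreasing and upper semicontinuous in $(\alpha_+,\alpha_-)$. The case $\alpha=0$ therefore follows by passing to the limit from above.

(b) Here $R=0$ and $E_\tau^2=0$, so (10) splits into scalar problems. Each has the form (13) with $\alpha_+=\alpha_-=-\gamma$. ∎

Variations with small cost satisfy the constraint $R_\tau w=0$ only approximately. This does not lower the dipole cost:

**Lemma 3.** *Let $w_k$ be bumps with $\int w_k\,dr\to d$ and $\|R_\tau w_k\|_1\to0$. Then $d\in\mathcal D_\tau$ and $\liminf E_\tau(w_k)\ge\kappa_\tau(d)$.*

*Proof.* Clearly $d\in\mathcal D_\tau$. After sign changes and scaling, we may assume $s_j=1$ and $|d|\le1$. Vector inequalities are meant componentwise. Put $Lb=\big(R_\tau b,(b_j)_{j:\,d_j=0}\big)$. Then $Ld=0$ and $\|Lw_k\|_1\to0$. Fix $0<\delta<\theta<1$. The constants $c$ below do not depend on $\delta$, $\theta$ or $k$.

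For $r>0$, set

$$\omega_k(r)=\frac1{1+\delta}\int_0^1w_k\big(r+\delta\lambda(1+r)\big)\,d\lambda.$$

On this half-line, $0\le\omega_k\le w_k$, $0\le-\dot\omega_k\le2$ and $\|w_k-\omega_k\|_1+|w_k(0)-\omega_k(+0)|\le c\delta$. Furthermore,

$$(1+r)\dot\omega_k(r)=-\omega_k(r)+\frac{(1+\delta)w_k(r+\delta(1+r))-w_k(r)}{\delta(1+\delta)},$$

so that $\int_0^\infty(1+r)|L\dot\omega_k|\,dr\to0$ as $k\to\infty$.

For $b\ge0$, let $\pi(b)$ be the Euclidean projection of $b$ onto $\{b':0\le b'\le b,\ Lb'=0\}$. By the theorem of Hoffman (1952), the distance from $b$ to a non-empty polyhedron $\{b':Mb'\le\beta\}$ is at most $c_M|(Mb-\beta)_+|$, where $c_M$ depends only on $M$. Hence $\pi$ is continuous and $|\pi(b)-b|\le c|Lb|$. Put $\zeta_k(r)=\int_r^\infty\pi(-\dot\omega_k)$, and repeat the whole construction symmetrically for $r<0$. Then $0\le\zeta_k\le w_k$ and $L\zeta_k=0$. For large $k$,

$$\|w_k-\zeta_k\|_1+|w_k(0)-\zeta_k(\pm0)|\le c\delta.$$

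Apart from a possible jump at $0$, $\zeta_k$ is a bump.

There are unique vectors $b_k^\pm\in\ker L$ for which

$$\hat w_k(r)=(1-\theta)\zeta_k(r)+\theta(1-|r|)_+\,b_k^\pm\qquad(\pm r>0)$$

is continuous at $0$ and has the integral $d$. For large $k$ they satisfy $|b_k^\pm-d|\le c\delta/\theta$, and their components vanish where those of $d$ do. If $\delta/\theta$ is small, it follows that $0\le b_k^\pm\le2$, so $\hat w_k$ is admissible in (10).

The monotonicity of $E_\tau^1$ in $|w_j|$ and the Lipschitz property of $E^2_\tau$ now give $\kappa_\tau(d)\le E_\tau(\hat w_k)\le E_\tau(w_k)+c\theta$. Let $k\to\infty$ and then $\theta\to0$. ∎

We can now identify $\Omega$ as the limit of the rescaled cost.

**Lemma 4.** *(a) Let $\varepsilon_k\downarrow0$, and let $v_k$ be feasible variations with $N(v_k)\le c\varepsilon_k$ and $J_2(v_k)\le c\varepsilon_k^2$. Then, along a subsequence,*

$$v_k/\varepsilon_k\rightharpoonup\eta\in\mathcal K,\qquad\liminf\varepsilon_k^{-2}J_2(v_k)\ge\Omega(\eta).$$

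*If $\eta=0$, then $N(v_k)=o(\varepsilon_k)$ along this subsequence.*

*(b) For all $\eta\in\mathcal K$ and $\theta>0$ there are feasible variations $v_\varepsilon$ such that, as $\varepsilon\downarrow0$,*

$$N(v_\varepsilon)=O(\varepsilon),\qquad v_\varepsilon/\varepsilon\rightharpoonup\eta,\qquad\limsup\varepsilon^{-2}J_2(v_\varepsilon)\le\Omega(\eta)+\theta.$$

*Proof.* We omit the index $k$. Steps 1–5 prove (a).

*Step 1: splitting.* Choose $\rho>0$ so that the intervals $[\tau-\rho,\tau+\rho]$, $\tau\in\Sigma\cup\{0,T\}$, are disjoint. For $\tau\in\Sigma^*$, $j\in I(\tau)$ and $|r|\le\rho$, put

$$w_j^\tau(r)=s_j\Big(s_jy_j(\tau+r)-\max_\pm s_jy_j(\tau\pm\rho)\Big)_+,$$

and let $w^\tau_j(r)=0$ in all other cases. Each $w^\tau$ is a bump. Set

$$w(t)=\sum_\tau w^\tau(t-\tau),\quad\tilde y=y-w,\quad\tilde v=v-\dot w,\quad\tilde\xi=\xi-Bw.$$

At almost every time, one of $\tilde v_j,\dot w_j$ equals $v_j$ and the other vanishes. Thus $\tilde v$ and $\dot w$ are feasible variations. Moreover,

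$$\dot{\tilde\xi}=A\tilde\xi+B\tilde v+Gw,\qquad\xi^TC\xi=\tilde\xi^TC\tilde\xi+2w^TB^TC\tilde\xi+w^TRw.\tag{14}$$

*Step 2: bounds.* Let $t$ have distance at least $\rho$ from the switches of $u^0_j$. In one of the two directions from $t$, the function $|y_j|$ does not decrease over a length $\rho$ or up to an endpoint of $[0,T]$. Hence $|y_j(t)|\le c\varepsilon$. It follows that $\|w\|_1+\|\tilde y\|_1\le c\varepsilon$, and that $|\tilde y_j|\le c\varepsilon$ outside the $\rho$-neighborhoods of the non-degenerate switches of $u_j^0$.

In such a neighborhood, $|\sigma_j(t)|$ is bounded below by a positive multiple of $|t-\tau|$. We use the elementary inequality

$$\int_0^\infty r\,\varphi(r)\,dr\ge\frac14\Big(\int_0^\infty\varphi\,dr\Big)^2\quad\text{for }0\le\varphi\le2.\tag{15}$$

It shows that the integral of $|v_j|$ over the neighborhood is at most $c\Lambda(v)^{1/2}$. With (5) and (7), we obtain

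$$\|\tilde y\|_\infty+\|\tilde v\|_1+\|\tilde\xi\|_\infty\le c\big(\varepsilon+\Lambda(v)^{1/2}\big),\qquad\|\tilde\xi\|_1\le c\varepsilon.\tag{16}$$

By (9) and (5), both $\int|r||w^\tau|^2dr$ and $\int|y|^3dt$ are $O(\varepsilon^2)$. Writing $W=\frac12\sum_\tau\int(w^\tau)^TR_\tau w^\tau dr$, we conclude from (14) that

$$J_2(v)\ge\Lambda(v)+W-c\varepsilon\big(\varepsilon+\Lambda(v)^{1/2}\big).$$

Assumption 2 gives $W\ge0$. Therefore

$$N(v)=O(\varepsilon),\qquad\Lambda(v)+W=O(\varepsilon^2),\tag{17}$$

and all norms in (16) are $O(\varepsilon)$. Steps 3 and 4 use only (17).

*Step 3: convergence.* On any compact set disjoint from $\Sigma_j$, the integral of $|v_j|$ is $O(\varepsilon^2)$. In particular, $w^\tau=O(\varepsilon^2)$ uniformly on $|r|\ge\delta$, for every $\delta>0$. Along a subsequence we thus have, weakly* in the space of measures,

$$\tilde v/\varepsilon\to\sum_\tau\mu_\tau\delta_\tau,\qquad w/\varepsilon\to\sum_\tau d_\tau\delta_\tau.\tag{18}$$

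The vectors $\mu_\tau$ inherit the support and sign conditions in the definition of $\mathcal K$. From $R_\tau\succeq0$, (17) and the Cauchy–Schwarz inequality we get $\|R_\tau w^\tau\|_1\le c\sqrt\delta\,\varepsilon+c_\delta\varepsilon^2$. Hence

$$\|R_\tau w^\tau\|_1=o(\varepsilon).\tag{19}$$

So $\eta=(\mu_\tau,d_\tau)\in\mathcal K$ and $v/\varepsilon\rightharpoonup\eta$. By uniqueness of this limit, (18) holds along the same subsequence, with the same $\eta$, for every smaller $\rho$.

Variation of constants in (14) shows that $\tilde\xi/\varepsilon\to\xi_\eta$ boundedly and pointwise outside $\Sigma$, and that $\xi(T)/\varepsilon\to\xi_\eta(T+0)$. If $\eta=0$, then $\|w\|_1=o(\varepsilon)$ by (9), while $\tilde y/\varepsilon\to0$ boundedly almost everywhere and at $T$. In that case $N(v)=o(\varepsilon)$.

*Step 4: expansion.* We claim that

$$J_2(v)=\Lambda(\tilde v)+\Lambda(\dot w)+W+\sum_\tau E_\tau^2(w^\tau)+\varepsilon^2Q(\eta)+o(\varepsilon^2).\tag{20}$$

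The terminal term and the term $\tilde\xi^TC\tilde\xi$ in (14) give the first two terms of $Q$.

In $w^TRw$, insert $R(\tau+r)=R(\tau)+r\dot R^\pm+O(r^2)$. The remainder is bounded by $c\int r^2|w^\tau|^2\le c\varepsilon\int|r||w^\tau|=o(\varepsilon^2)$. This gives $W$ and the first term of $E^2_\tau$.

Replacing $\Theta(t,y)$ by $\sum_\tau\Theta(\tau,w^\tau(t-\tau))$ changes its integral by $O(\varepsilon^{5/2})$, because $|\tilde y|+|r||w^\tau|\le c\varepsilon$ and $\int|w|^2\le c\varepsilon^{3/2}$. This gives the second term of $E_\tau^2$.

In the mixed term of (14), the region $|r|>\delta$ contributes $o(\varepsilon^2)$ for each fixed $\delta<\rho$. For $|r|\le\delta$,

$$\tilde\xi(\tau+r)=\tilde\xi(\tau-\delta)+B(\tau)\int_{\tau-\delta}^{\tau+r}\tilde v+G(\tau)\int_{-\delta}^rw^\tau+O(\delta\varepsilon).$$

Freezing $B^TC$ at $\tau$ causes an error $O(\delta\varepsilon^2)$. The summand containing $\tilde v$ then contributes

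$$\sum_i\int_{-\delta}^\delta\big(R(\tau)w^\tau(r)\big)_i\Big(\int_{\tau-\delta}^{\tau+r}\tilde v_i\Big)dr=o(\varepsilon^2).$$

Indeed, (19) applies for $i\in Z(\tau)$, and the inner integral is $O(\varepsilon^2)$ for $i\notin Z(\tau)$. Letting $\varepsilon\to0$ and then $\delta\to0$, the other two summands give the last terms of $Q$ and $E^2_\tau$. This proves (20).

*Step 5: lower bound.* Let $\tau$ be a simple zero of $\sigma_j$. Either $\tau$ is an endpoint, or $\tilde v_j$ has opposite signs on its two sides. By (18), in each small neighborhood of $\tau$ one side carries an integral of $|\tilde v_j|$ of at least $\varepsilon|\mu_{\tau j}|-o(\varepsilon)$. So (15) yields

$$\liminf\varepsilon^{-2}\Lambda(\tilde v)\ge\frac14\sum_{\tau,j}|\dot\sigma_j(\tau)|\mu_{\tau j}^2.$$

Given $\theta>0$, Taylor's formula allows us to choose $\rho$ so small that

$$\tfrac16|\dddot\sigma_j^\pm||r|^3\le(1+\theta)|\sigma_j(\tau+r)|\quad\text{for }|r|\le\rho,\ j\in I(\tau).$$

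This is true whether or not $\ddot\sigma_j^\pm$ vanishes. Then $\Lambda(\dot w)\ge\sum_\tau E_\tau^1(w^\tau)-\theta\Lambda(v)$.

By (18) and (19), Lemma 3 applies to the bumps $\varepsilon^{-1/2}w^\tau(\varepsilon^{1/2}r)$ and gives $\liminf\varepsilon^{-2}E_\tau(w^\tau)\ge\kappa_\tau(d_\tau)$. From (20),

$$\liminf\varepsilon^{-2}J_2(v)\ge\Omega(\eta)-\theta\limsup\varepsilon^{-2}\Lambda(v).$$

The upper limit is finite and does not depend on $\rho$. Letting $\theta\to0$ proves (a).

*Step 6: proof of (b).* Choose $\omega^\tau$ admissible in (10) for $d_\tau$, with $\sum E_\tau(\omega^\tau)\le\sum\kappa_\tau(d_\tau)+\theta$. Put $w^\tau(r)=\varepsilon^{1/2}\omega^\tau(\varepsilon^{-1/2}r)$.

For every $\mu_{\tau j}\neq0$, let $\tilde v_j=2\operatorname{sign}\mu_{\tau j}$ on an interval of length $\varepsilon|\mu_{\tau j}|/2$. Place this interval on a side of $\tau$ where $u_j^0=-\operatorname{sign}\mu_{\tau j}$. It is to be adjacent to $\tau$ if $d_{\tau j}=0$, and adjacent to the support of $w_j^\tau(\cdot-\tau)$ otherwise. Let $\tilde v=0$ elsewhere.

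For small $\varepsilon$, the variation $v_\varepsilon=\tilde v+\dot w$ is feasible, and this decomposition is the splitting of Step 1. We have $N(v_\varepsilon)=O(\varepsilon)$, $W=0$ and (18). By (11), $\sigma_j(\tau+r)=\frac16\dddot\sigma_j^\pm r^3+O(r^4)$ whenever $d_{\tau j}\ne0$. Hence

$$\varepsilon^{-2}\Lambda(\dot w)\to\sum_\tau E^1_\tau(\omega^\tau),\qquad\varepsilon^{-2}\Lambda(\tilde v)\to\frac14\sum_{\tau,j}|\dot\sigma_j(\tau)|\mu_{\tau j}^2.$$

Thus (17) holds, and (20) gives the assertion. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the condition*

$$\Omega(\eta)>0\quad\text{for all }\eta\in\mathcal K\setminus\{0\}\tag{21}$$

*holds if and only if there are $c_0,\rho_0>0$ such that*

$$J(u^0+v,0)\ge J(u^0,0)+c_0N(v)^2\tag{22}$$

*for all feasible variations with $\|v\|_1\le\rho_0$. In this case $(x^0,u^0)$ is a strict strong local minimizer.*

*Proof.* If (22) fails, there are $v_k\ne0$ with $\varepsilon_k=N(v_k)\to0$ and $\Delta(v_k,0)\le\varepsilon_k^2/k$. Lemmas 1 and 4(a) give $\eta\in\mathcal K$ with $\Omega(\eta)\le0$. Since $N(v_k)=\varepsilon_k$, we have $\eta\ne0$, so (21) fails.

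Conversely, let (22) hold and $\eta\in\mathcal K\setminus\{0\}$. Choose $g$ with $\langle g,\eta\rangle\ne0$. By (5), the variations of Lemma 4(b) satisfy $\liminf N(v_\varepsilon)/\varepsilon\ge c_\eta>0$, with $c_\eta$ independent of $\theta$. Lemma 1 then gives $\Omega(\eta)\ge c_0c_\eta^2$.

Finally, write $Bv=\dot x-\dot x^0-f(t,x)+f(t,x^0)$ and integrate $p^TBv$ by parts. This gives $\Lambda(v)\le c\|x-x^0\|_\infty$ for $x$ near $x^0$. By Assumption 1, $\Lambda(v)\to0$ implies $\|v\|_1\to0$. Hence (22) holds whenever $\|x-x^0\|_\infty$ is small. ∎

## 4. Sensitivity Result

For small $\rho_0>0$ and $h$ near $0$, let $\mathcal S(h)$ be the set of minimizers of (1)–(3) among the controls with $\|u-u^0\|_1\le\rho_0$. It is non-empty, since these controls form a weakly compact subset of $L_2$ on which $J(\cdot,h)$ is weakly continuous. For $u^h\in\mathcal S(h)$, denote the state and the adjoint by $x^h$ and $p^h$, and put $z(h)=p^h(0)$.

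Given a direction $e\in\mathbb R^l$, consider the finite-dimensional program

$$\min\ \Omega(\eta)+\langle\bar\sigma_he,\eta\rangle\quad\text{s.t. }\eta\in\mathcal K.\tag{23}$$

With $e$ and $\eta$ we associate the linear multipoint problem

$$\dot X=AX+f_he+(B_he)u^0,\qquad X(0-0)=a_he,\qquad[X]^\tau=B\mu_\tau+Gd_\tau,\tag{24}$$

$$\dot P=-A^TP-CX-H_{xh}e,\qquad P(T)=KX(T+0)+\psi_{xh}e,\qquad[P]^\tau=-CBd_\tau.\tag{25}$$

It is solved by one forward and one backward integration.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho_0>0$ be sufficiently small.*

*(a) If (21) holds, then for all small $h$ every $u^h\in\mathcal S(h)$ is a local minimizer of (1)–(3) in $L_1$, and*

$$N(u^h-u^0)+\|x^h-x^0\|_1+|x^h(T)-x^0(T)|+\|p^h-p\|_\infty\le c|h|,\tag{26}$$

$$\|u^h-u^0\|_1+\|x^h-x^0\|_\infty\le c|h|^{1/2}.\tag{27}$$

*(b) Let (21) hold, $\varepsilon_k\downarrow0$, $h_k=\varepsilon_ke+o(\varepsilon_k)$ and $u^{h_k}\in\mathcal S(h_k)$. Then $\varepsilon_k^{-2}\big(J(u^{h_k},h_k)-J(u^0,h_k)\big)$ tends to the optimal value of (23). Along a subsequence, $(u^{h_k}-u^0)/\varepsilon_k\rightharpoonup\eta$, where $\eta$ solves (23), and*

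$$\frac{x^{h_k}(t)-x^0(t)}{\varepsilon_k}\to X(t)\quad(t\notin\Sigma),\qquad\frac{p^{h_k}(t)-p(t)}{\varepsilon_k}\to P(t)\quad(t\notin\Sigma^*).$$

*At $t=T$, the first quotient tends to $X(T+0)$.*

*If (23) has only one solution, the whole sequences converge. Every selection $z(h)$ then has the directional derivative*

$$z'(0;e)=P(0).\tag{28}$$

*This is the case for all $e$ if $\Omega$ is a quadratic form which is positive definite on the linear hull of $\mathcal K$.*

*(c) If (21) fails, there is a smooth function $g$ with the following property. For the perturbed cost $J(u,0)+h\int_0^Tg^Tu\,dt$, $h\in\mathbb R$, every choice $u^h\in\mathcal S(h)$ satisfies $N(u^h-u^0)/h\to\infty$ as $h\downarrow0$.*

The perturbation in (c) takes the form (1)–(3) after adding the state equation $\dot x_{n+1}=g^Tu$.

*Proof.* (a) Put $v=u^h-u^0$ and $N=N(v)$. Apply (6) at $h$ and at $0$, and use (5) and (22):

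$$0\ge\Delta(v,h)\ge c_0N^2-c|h|N-c(N+|h|)^{5/2}.$$

We have $N\le c\rho_0$. If $N\ge|h|$ and $\rho_0$ is small, the last term is at most $c_0N^2/2$ in absolute value. Hence $N\le c|h|$ in all cases.

The estimates for the control and the state follow from (5), (7) and $\bar x-x^0=O(|h|)$. In particular, the constraint $\|u-u^0\|_1\le\rho_0$ is inactive at $u^h$ for small $h$. The difference $\delta p=p^h-p$ satisfies

$$-\tfrac d{dt}\delta p=f_x(t,x^h,h)^T\delta p+\big(f_x(t,x^h,h)-A\big)^Tp.\tag{29}$$

The last term is $O(|h|)$ in $L_1$, and $\delta p(T)=O(|h|)$. Gronwall's lemma completes (26).

(b) Put $v_k=u^{h_k}-u^0$ and $g=\bar\sigma_he$. By (a), (6) and $\Delta(v_k,h_k)\le0$, Lemma 4(a) applies and gives a subsequence with a limit $\eta$. For any $\eta'\in\mathcal K$, compare $v_k$ with the variations which Lemma 4(b) provides for $\eta'$. Letting $\theta\to0$, we get

$$\Omega(\eta)+\langle g,\eta\rangle\le\liminf\frac{\Delta(v_k,h_k)}{\varepsilon_k^2}\le\limsup\frac{\Delta(v_k,h_k)}{\varepsilon_k^2}\le\Omega(\eta')+\langle g,\eta'\rangle.$$

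Thus $\eta$ solves (23). Take $\eta'=\eta$. Since the argument applies to every subsequence, the rescaled values converge along the whole sequence.

By (8), in the notation of Lemma 4,

$$x^{h_k}-x^0=\varepsilon_k\bar x_he+\tilde\xi+Bw+o(\varepsilon_k)\tag{30}$$

uniformly in $t$. As $X=\bar x_he+\xi_\eta$, Step 3 of that lemma gives the limits for the state.

The right-hand side of (29) equals $A^T\delta p+C(x^{h_k}-x^0)+H_{xh}h_k$ plus a remainder, whose $L_1$-norm is $O(\varepsilon_k^{3/2})$ by (26) and (27). Also $\delta p(T)/\varepsilon_k\to P(T)$. Insert (30), divide by $\varepsilon_k$ and use variation of constants. By (18), the term $CBw/\varepsilon_k$ concentrates at the points $\tau\in\Sigma^*$ with the masses $CBd_\tau$. This produces the jumps in (25) and proves the limit for the adjoint.

If (23) has only one solution, all subsequences lead to the same limit. Since $0\notin\Sigma^*$, (28) follows. A quadratic form which is positive definite on the linear hull of $\mathcal K$ makes (23) strictly convex, so the solution is then unique.

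(c) Take $\eta\in\mathcal K\setminus\{0\}$ with $\Omega(\eta)\le0$, and a smooth $g$ with $\langle g,\eta\rangle=-1$. For each $M>0$, comparison with the variations of Lemma 4(b) for $M\eta$ gives $\limsup h^{-2}\Delta(u^h-u^0,h)\le-M$. So this quotient tends to $-\infty$. Suppose that $N(u^h-u^0)=O(h)$ along some sequence $h\downarrow0$. Then (5) and (6) give $h^{-2}J_2(u^h-u^0)\to-\infty$ along it, contrary to Lemma 4(a). ∎

The hypotheses of Felgenhauer (2004, Thm. 2) are a special case of those leading to (28):

**Lemma 5.** *Let $\psi$ be half the squared Euclidean distance to a point $b(h)$, and let $u^0$ be a local minimizer in $L_1$. Suppose that all zeros of the $\sigma_j$ are simple and interior, and that the shooting Jacobian is regular. Then $\mathcal K$ is a linear space, and $\Omega$ is a positive definite quadratic form on it.*

*Proof.* There are no dipoles and no sign constraints, and $\Omega\ge0$ by Lemmas 1 and 4(b). Suppose that $\Omega(\eta)=0$. Then $\nabla\Omega(\eta)=0$. With $(X,P)$ taken from (24), (25) for $e=0$, this reads

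$$\tfrac12|\dot\sigma_j(\tau)|\mu_{\tau j}+B_j^TP(\tau)=0,\quad j\in Z(\tau).$$

Hence $(X,P)$ solves

$$\dot X=AX,\quad\dot P=-A^TP-CX,\quad X(0)=0,\quad[X]^\tau=-\sum_{j\in Z(\tau)}\frac{2B_jB_j^TP(\tau)}{|\dot\sigma_j(\tau)|}.$$

The shooting Jacobian is the map $P(0)\mapsto P(T)-X(T)$ defined by this initial value problem (Felgenhauer, 2004, Lem. 4 and Eqn. (41)). Here $K$ is the identity matrix, so (25) gives $P(T)=X(T)$. Regularity implies $P(0)=0$. Thus $P\equiv0$ and $\eta=0$. ∎

The formula for the switching times extends to every simple switch, even when other zeros are degenerate.

**Corollary 1.** *Let Assumptions 1 and 2 and (21) hold, and let $\tau\in(0,T)$ be a simple zero of $\sigma_j$. For small $h$, the component $u_j^h$ has exactly one switching point $\tau_j(h)$ near $\tau$. If $\eta$ is the only solution of (23), then*

$$\tau_j'(0;e)=-\mu_{\tau j}\big/[u_j^0]^\tau.$$

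*Proof.* By (26) and (27), the switching function of $u^h$ tends to $\sigma$ in $C^1$. The maximum principle gives the first assertion. The integral of $u_j^h-u_j^0$ near $\tau$ equals $-[u_j^0]^\tau(\tau_j(h)-\tau)$. It remains to test the convergence in Theorem 2(b) with a cut-off function. ∎

For a classical family of problems, all conditions hold automatically.

**Corollary 2.** *Suppose that, at $h=0$, the system is $\dot x=Ax+Bu$ with $m=1$ and a constant controllable pair $(A,B)$, where $A$ has real eigenvalues. Let $K\succ0$ and $p\not\equiv0$. Then (26), (27) and, for all $e$, (28) hold for every smooth perturbation of the form (1)–(3).*

*Proof.* The components of $\beta(t)=e^{A(T-t)}B$ form a basis of the solutions of a constant-coefficient equation of order $n$ with real characteristic roots. By Rolle's theorem, a non-zero solution has at most $n-1$ zeros, counted with multiplicity. Hence Hermite interpolation with up to $n$ conditions is solvable in this space.

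The function $\sigma=\beta^Tp(T)$ is a non-zero solution. So Assumption 1 holds, and the vectors $\beta(\tau)$, $\tau\in\Sigma$, together with $\dot\beta(\tau)$, $\tau\in\Sigma^*$, are linearly independent. Now

$$\xi_\eta(T+0)=\sum_\tau\big(\beta(\tau)\mu_\tau-\dot\beta(\tau)d_\tau\big).$$

Since $C=0$ and $K\succ0$, Lemma 2(b) shows that $\Omega$ is positive definite on the linear hull of $\mathcal K$. ∎

**Remark.** Smooth single-input systems $\dot x=f_0(t,x,h)+uf_1(t,x,h)$ can be brought into the form (2) by the nonlinear Goh transformation. Cut off $f_1$ away from the reference trajectory, let $Y\mapsto\varphi(t,Y,\omega,h)$ be the flow of $f_1(t,\cdot,h)$ starting at $\omega$, and substitute $x=\varphi$. This gives

$$\dot Y=u,\quad Y(0)=0,\qquad\dot\omega=\varphi_\omega^{-1}(f_0-\varphi_t).$$

Near $u^0$, the functional $J$ is unchanged, and hence so is $\sigma$. Theorems 1 and 2 therefore apply, in these coordinates, whenever $\sigma$ has finitely many zeros.

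We close with two examples on the time interval $[-1,1]$. In both, $\sigma=t^3$ and $u^0=-\operatorname{sign}t$, so that $\mathcal K=\{(\mu,d):d\le0\}$ and $\kappa_0(d)=d^2/4$.

**Example 1.** The exponent in (27) is sharp, and $z$ need not be differentiable in the ordinary sense. Let $\dot x=(1,t,t^3)^Tu$, $x(-1)=0$, and let $\psi$ be half the squared Euclidean distance to $(0,h-1,-3/2)^T$. The problem is convex, so extremals are optimal.

For $h\le0$, the solution is $u^0$, with $p^h=(0,-h,1)^T$. For small $h>0$, it is $u^h=-\operatorname{sign}\big(t(t^2-\beta^2)\big)$, where

$$3\beta^2+\beta^6=h,\qquad p^h=(0,\,2\beta^2-h,\,1+\beta^4)^T.$$

The switch splits into three, and $\|u^h-u^0\|_1=4\beta\sim4\sqrt{h/3}$. Moreover, $z'(0;1)=(0,-1/3,0)^T$ and $z'(0;-1)=(0,1,0)^T$.

The program (23) is to minimize $\frac12\mu^2+\frac34d^2+ed$ subject to $d\le0$. Its solution is $(0,-2/3)$ for $e=1$ and $(0,0)$ for $e=-1$, and (28) reproduces both derivatives. The dipole is indispensable for the first one.

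**Example 2.** Extremals need not be locally unique, even if $\Omega$ is positive definite. Let

$$\dot x_1=u,\qquad\dot x_2=-hx_1^2+(t^3+h^2t-h)u,\qquad x(-1)=(-1,0)^T,$$

and $\psi=\frac12(x_1+1)^2+x_2$. Here $\Omega=\frac12\mu^2+\frac14d^2$. Since $\bar\sigma(t,h)=t\,(t^2-h|t|+h^2)$, the control $u^0$ satisfies the maximum principle for every $h$.

For small $h>0$, reversing $u^0$ on $(-h,h)$ changes the cost by $h^4+2h^4-4h^4=-h^4$. Hence $u^0\notin\mathcal S(h)$. By Theorem 2(a), each $u^h\in\mathcal S(h)$ is a second extremal, and it tends to $u^0$ as $h\downarrow0$.
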